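\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Forster Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Forster decomposition splits a distribution on $\R^d$ into few pieces, each of which can be transformed so that about a $1/d$ fraction of its mass is far from any given hyperplane. Its cost does not depend on the bit complexity $b$ of the points. We determine how far the fraction $1/d$ can be raised. For fixed $d$, the number of pieces needed to achieve a fraction $\alpha$ is $\Theta(1)$ if $\alpha\le 1/d$, is $\Theta(b)$ if $1/d<\alpha\le 2/(d+1)$, and is $2^{\Theta(b)}$ if $\alpha>2/(d+1)$. We then allow arbitrary feature maps, into any dimension, that respect the labels of all halfspaces. Such maps do improve on the Forster guarantee: they can always give inverse-polynomial margin to an $\Omega(\log d/d)$ fraction of the mass. We construct a distribution on which they cannot exceed $O(\log^2 d/d)$, even after a decomposition into polynomially many pieces.
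\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

This paper concerns the preprocessing step that reduces the learning of general halfspaces to the learning of halfspaces with a margin. Diakonikolas, Kane and Tzamos~\cite{DKT21} carried out this step with a \emph{Forster decomposition}. They thereby removed the bit complexity of the examples from the sample complexity of learning halfspaces with Massart noise~\cite{DGT19}. The decomposition has a weak point: only about a $1/d$ fraction of each piece is guaranteed a margin. We ask whether a better decomposition could guarantee more.

\paragraph{Anti-concentration and Decompositions}
All distributions of examples in this paper have finite support in $\R^d\setminus\{0\}$. The property sought in~\cite[Section 2]{DKT21} is the following.

\begin{definition}[Anti-concentration]\label{def:ac}
A random vector $Z$ is \emph{$(\alpha,\gamma)$-anti-concentrated} if
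\[
\Pr\left[\,|v\cdot Z|\ge \gamma\,\E[(v\cdot Z)^2]^{1/2}\right]\ge\alpha \qquad\text{for every vector } v.
\]
\end{definition}

Three operations are used to obtain it: splitting the distribution, rescaling individual points, and applying an invertible linear map. Definition~\ref{def:ac} is invariant under injective linear maps, so only the first two need to be modeled.

\begin{definition}[Good Pieces]\label{def:piece}
A distribution $Y$ is a \emph{piece of $X$ of weight $\beta$} if $\beta\,\Pr[Y=x]\le\Pr[X=x]$ for all $x$. It is \emph{$(\alpha,\gamma)$-good} if $c(Y)Y$ is $(\alpha,\gamma)$-anti-concentrated for some positive function $c$. We write $\beta_d(\alpha,\gamma,b)$ for the supremum of all $\beta$ such that every distribution on $\Z^d\setminus\{0\}$ of bit complexity $b$ has an $(\alpha,\gamma)$-good piece of weight $\beta$.
\end{definition}

In the worst case, $\Omega(1/\beta_d)$ good pieces are needed to cover half of the mass. Conversely, extracting pieces repeatedly covers all but $\eps$ of the mass with $O(\log(1/\eps)/\beta_d)$ pieces.

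The outlier removal method of~\cite{BFKV96,DV04} does not rescale points. Its guarantee degrades polynomially with $b$, and Dunagan and Vempala~\cite{DV04} proved that this is unavoidable. Building on~\cite{Bar98,For02,HKLM20}, the work~\cite{DKT21} escaped that lower bound by rescaling. In our notation, it uses the bound $\beta_d((1-\gamma^2)/d,\gamma,b)\ge 1/d$, which holds for all $b$. Later papers gave faster and strongly polynomial algorithms for the transform~\cite{DTK23,DR24,JLT25} and found further applications~\cite{Che24,APS26,DD26}. The fraction $1/d$ has stayed the same.

Without splitting, the uniform distribution on a basis shows that $1/d$ is optimal. That example says nothing about decompositions, since it splits into $d$ pieces that are each $(1,1)$-good. One could therefore hope to split any distribution into polynomially many pieces with a constant $\alpha$, or even with bounded fourth moments, as a Gaussian has. One could also hope to gain from nonlinear feature maps. This leads to our question:
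\begin{center}
\emph{How much anti-concentration can be extracted from an arbitrary distribution,\\ and at what cost?}
\end{center}

\subsection{Our Results and Techniques}

Our first result answers the question for the operations of~\cite{DKT21}. There are exactly two thresholds.

\begin{theorem}[Trichotomy for Decompositions]\label{thm:tri}
Fix $d\ge2$, $0<\gamma\le 1/(4d)$ and $0<\alpha\le1$. As $b\to\infty$,
\[
\beta_d(\alpha,\gamma,b)=\begin{cases}
\Theta(1) & \text{if } \alpha\le 1/d,\\
\Theta(1/b) & \text{if } 1/d<\alpha\le 2/(d+1),\\
2^{-\Theta(b)} & \text{if } \alpha>2/(d+1).
\end{cases}
\]
Moreover, for all $d\ge2$, $b\ge1$ and $\gamma,\tau\in(0,1]$, with $G=\lceil 32d^2/(\tau\gamma^2)\rceil$,
\begin{equation}\label{eq:explicit}
\beta_d\Big(\frac1d+\tau,\gamma,b\Big)\le\frac{4d\log G}{\tau b}
\qquad\text{and}\qquad
\beta_d\Big(\frac2{d+1}+\tau,\gamma,b\Big)\le 2d\cdot 2^{-b/(3d\log G)}.
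\end{equation}
\end{theorem}

So $1/d$ is exactly the largest fraction that can be achieved independently of the bit complexity. Doubling it has exponential cost, even when all parameters are polynomial. For example, if $b=d^2$, $\gamma=1/\poly(d)$ and $\alpha=2/d$, then $2^{\Omega(d/\log d)}$ pieces are needed. The same construction rules out pieces with bounded fourth moments; see~\eqref{eq:fourth}.

We next drop the restriction to linear maps and rescalings. We keep only the requirement that no point moves to the wrong side of the target. Here a \emph{halfspace} is a function $h(x)=\sgn(w\cdot x)$ with $w\cdot x\ne0$ on the support of the distribution.

\begin{definition}[Margin Embedding]\label{def:emb}
An \emph{$(\alpha,\gamma)$-embedding} of $X$ is a map $\phi$ from the support of $X$ to the unit ball of a Euclidean space, of any dimension, with the following property. For every halfspace $h$ there is a vector $u$ with $\|u\|_2\le1$ such that
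\[
h(x)\,(u\cdot\phi(x))\ge0 \ \text{ for all $x$ in the support,}\qquad\text{and}\qquad \Pr[\,|u\cdot\phi(X)|\ge\gamma\,]\ge\alpha .
\]
\end{definition}

A Forster transform on a heavy subspace gives a $(1/d-\gamma^2,\gamma)$-embedding (Section~\ref{ssec:prelims}). Our second result shows that this is optimal among all feature maps, up to logarithmic factors.

\begin{theorem}[Limit for Arbitrary Embeddings]\label{thm:lb}
Let $d\ge2$ and $\beta,\gamma\in(0,1]$, and put $k=\lceil\log(d/(\beta\gamma))\rceil$. There is a distribution on $\Z^d\setminus\{0\}$ of bit complexity $O(k)$ such that no piece of weight $\beta$ has an $(\alpha,\gamma)$-embedding with $\alpha>102\,k^2/d$.
\end{theorem}

Some logarithmic factor is necessary, because the Forster guarantee can in fact be improved.

\begin{theorem}[Improved Embedding]\label{thm:ub}
For every distribution $X$ on $\R^d\setminus\{0\}$ there is a single map $\phi$ that is a $\big(1-(3d\gamma)^{1/(24d)},\,\gamma\big)$-embedding of $X$ for every $0<\gamma<1/(3d)$.
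\end{theorem}

For $\gamma\le(3d)^{-2}$, the best fraction that can be guaranteed is thus between $\Omega(\min\{1,\log(1/\gamma)/d\})$ and $O(\log^2(1/\gamma)/d)$. With inverse-polynomial margin and polynomially many pieces, it is between $\Omega(\log d/d)$ and $O(\log^2d/d)$. A constant fraction requires $\beta\gamma\le2^{-\Omega(\sqrt d)}$.

We do not close the gap between the logarithm and its square. Our positive results are existence statements, and the constants in the lower bounds on $\beta_d$ depend badly on $d$. Our negative results concern preprocessing and are not hardness results for learning. In particular, Theorem~\ref{thm:lb} does not cover embeddings that may misclassify some points.

\paragraph{Comparison with Prior Work}
The closest predecessor of Theorem~\ref{thm:tri} is the lower bound of~\cite{DV04}, which does not allow rescaling. For arbitrary embeddings, it is known that halfspaces can force the \emph{smallest} margin to be exponentially small~\cite{BVW07,She08}. Hatami, Hosseini and Lovett~\cite{HHL22} showed this already in three dimensions. Those bounds come from a rare set of pairs of a point and a halfspace. In Theorem~\ref{thm:lb}, the margin is small on all but a $\tilde O(1/d)$ fraction of one fixed distribution.

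On the positive side, Forster's theorem gives average margin $1/d$; see~\cite{For02,HHPTZ22}. Covering arguments give a margin to all but an $\eps$ fraction of the points, either with errors~\cite{KMS20} or, through halfspace containers~\cite{BKMS21}, without them. The resulting margin bounds are exponentially small in $d$. Theorem~\ref{thm:ub} gives margin $\eps^{24d}/(3d)$ without errors, and this remains inverse-polynomial at $\eps=1-\Theta(\log d/d)$.

\paragraph{Our Approach}
The hard examples for Theorem~\ref{thm:tri} lie on the moment curve, where linear functions are univariate polynomials. Suppose that a cluster of parameters is very small compared with its distance from the others. Sliding a root within the surrounding gap multiplies the polynomial by a nearly constant factor on the cluster, and barely changes it elsewhere. With $d-1$ roots we can therefore cut the support into $d$ cells and push almost all of the second moment into one of them, whatever the rescaling. If the clusters form a path, the cells can be given mass about $1/d$. If they form a binary tree, the cells can be given mass at most $2/(d+1)$ under \emph{every} reweighting.

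The matching constructions find heavy clusters near a basis or near the vertices of a simplex. To get weight $\Omega(1/b)$ in the second case we use a Ramsey argument. It is modeled on P\'or's theorem~\cite{Por18} that rapidly growing sequences, like those of~\cite{BLN17} and our first example, occur in every long sequence of vectors in general position.

In Theorem~\ref{thm:lb}, the point and the weight vector are sparse. Their supports can collide in each of $k$ blocks, and some collision occurs with probability $O(k^2/d)$. A collision exposes a copy of the three-dimensional example of~\cite{HHL22}, and we can couple the two sides so that it forces a small margin. An inclusion--exclusion estimate, in the spirit of the pattern matrix method~\cite{She11}, transfers this conclusion to the typical pairs, which have no collision.

For Theorem~\ref{thm:ub}, we combine the Forster transforms of many reweightings of $X$. By duality, we must find a transform that puts margin inside prescribed sets, which may depend on the halfspace. If a transform puts its margin elsewhere, Gaussian rounding yields a new reweighting in which the prescribed sets are denser. An extremal reweighting must therefore succeed. Gaussian rounding was used to find nearly monochromatic regions in~\cite{Rot14} and, together with the Forster transform, in~\cite{APS26}.

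\subsection{Preliminaries}\label{ssec:prelims}

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $\one_R$ for the indicator of a set $R$. A distribution on $\Z^d$ has \emph{bit complexity $b$} if all coordinates have absolute value at most $2^b$. Vectors in $\R^d$ are in \emph{general position} if every $d$ of them are linearly independent. As in~\cite{DKT21}, $f_A(x)=Ax/\|Ax\|_2$.

\begin{fact}[\cite{HKLM20}; see {\cite[Theorem 2.1]{DKT21}}]\label{fact:forster}
For every distribution $X$ on $\R^d\setminus\{0\}$ there are a subspace $V$ of dimension $r\ge1$ and an invertible linear map $A:V\to V$ such that $\Pr[X\in V]\ge r/d$ and $\E[f_A(X)f_A(X)^T\mid X\in V]=I_V/r$.
\end{fact}

The cited theorem provides $A$ whenever no nonzero proper subspace $W\subset V$ has conditional mass at least $\dim(W)/r$. This holds if $V$ is a minimal nonzero subspace with $\Pr[X\in V]\ge\dim(V)/d$.

Let $\phi(x)=f_A(x)$ for $x\in V$, and let $\phi(x)$ be a fixed unit vector of $\R^{d+1}$ orthogonal to $V$ otherwise. For a halfspace $h(x)=\sgn(w\cdot x)$, let $u_h$ be the unit vector in the direction of $A^{-T}w_V$, where $w_V\neq0$ is the projection of $w$ on $V$. These unit vectors satisfy
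\begin{equation}\label{eq:forster-emb}
h(x)\,(u_h\cdot\phi(x))\ge0\ \text{ for all }x,\qquad\text{and}\qquad \E[(u_h\cdot\phi(X))^2]\ge1/d .
\end{equation}

\section{Optimal Decompositions: Proof of Theorem~\ref{thm:tri}}\label{sec:tri}

We begin with the hard examples. Let $x(t)=(1,t,\dots,t^{d-1})$, let $T\subset\R$ be finite, and let $G\ge16d^2$ be an integer. Call $B\subseteq T$ \emph{isolated} if there are $z\in\R$ and $\ell>0$ with
\[
|t-z|\le \ell/G\ \text{ for } t\in B,\qquad |t-z|\ge G\ell\ \text{ for } t\in T\setminus B .
\]
In the next two propositions, $U$ is an arbitrary random element of $T$, $c$ is an arbitrary positive function on $T$, and $Z=c(U)x(U)$.

\begin{proposition}\label{prop:isolate}
Let $B_1,\dots,B_m$ be isolated sets, any two of which are nested or disjoint. Let $D\subset T$ satisfy $m+|D|\le d-1$ and $\Pr[U\notin D]>0$. Partition $T\setminus D$ into \emph{cells} according to membership in $B_1,\dots,B_m$. Then there are a cell $R$ and a vector $v$ such that
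\begin{equation}\label{eq:conc}
\E[(v\cdot Z)^2]>0\qquad\text{and}\qquad \E[(v\cdot Z)^2\one_{T\setminus R}(U)]\le\frac{16d}{G}\,\E[(v\cdot Z)^2].
\end{equation}
\end{proposition}

\begin{proof}
Let $z_j,\ell_j$ witness that $B_j$ is isolated, and put
\[
p_0(t)=\prod_{s\in D}(t-s)\prod_{j=1}^m(t-z_j-\ell_j).
\]
This polynomial has no zero in $T\setminus D$. Let $R$ be a cell maximizing $\E[c(U)^2p_0(U)^2\one_R(U)]$, and let $\sigma>0$ be the maximum. A cell is determined by the smallest $B_j$ containing it, if there is one, so there are at most $m+1\le d$ cells.

Let $H=\sqrt G\ge4d$. Set $\ell'_j=H\ell_j$ if $R\subseteq B_j$, and $\ell_j'=\ell_j/H$ otherwise. Define $p$ like $p_0$, with $\ell_j'$ in place of $\ell_j$. For $\ell\in\{\ell_j,\ell_j'\}$, we have
\[
|t-z_j-\ell|\in\begin{cases}[1-1/H,\,1+1/H]\cdot\ell & \text{if } t\in B_j,\\ [1-1/H,\,1+1/H]\cdot|t-z_j| & \text{if } t\in T\setminus B_j.\end{cases}
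\]
Also $((H+1)/(H-1))^{d-1}\le e^{2(d-1)/(H-1)}<2$. So on $T\setminus D$, the ratio $|p(t)/p_0(t)|$ is within a factor of $2$ of
\[
\Lambda(t)=\prod_{j:\,t\in B_j}\ell_j'/\ell_j .
\]
The function $\Lambda$ takes a constant value $\Lambda_0$ on $R$. On any other cell it is at most $\Lambda_0/H$, since each index $j$ at which the membership differs from that of $R$ costs a factor $H$.

Let $v$ be the coefficient vector of $p$, so that $v\cdot Z=c(U)p(U)$. The contribution of $R$ to $\E[(v\cdot Z)^2]$ is at least $\Lambda_0^2\sigma/4$. Each other cell contributes at most $4\Lambda_0^2\sigma/G$, and $D$ contributes nothing. This gives~\eqref{eq:conc}.
\end{proof}

By Markov's inequality, \eqref{eq:conc} implies that $Z$ can be $(\alpha,\gamma)$-anti-concentrated only if
\begin{equation}\label{eq:alpha}
\alpha\le\Pr[U\in R]+\frac{16d}{G\gamma^2}.
\end{equation}
It remains to find sets $T$ in which all cells can be made light.

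\begin{proposition}\label{prop:examples}
In each of the following cases, there are a set $R\subseteq T$ and a vector $v$ that satisfy~\eqref{eq:conc} and the stated bound.
\begin{enumerate}[leftmargin=*]
\item If $T=\{G^{2i}:0\le i<n\}$, then $\Pr[U\in R]\le 1/d+\max_t\Pr[U=t]$.
\item If $T=\{\sum_{i=0}^{n-1}\eps_iM^i:\eps_i\in\{0,1\}\}$ with $M=4G^2$, and $U$ takes at least $d$ values, then $\Pr[U\in R]\le2/(d+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, the initial segment $\{t\in T:t\le G^{2i}\}$ is isolated, with $z=0$ and $\ell=G^{2i+1}$. For $j\in[d-1]$, let $B_j$ be the shortest initial segment of mass at least $j/d$, and let $D=\emptyset$. Every cell has mass at most $1/d+\max_t\Pr[U=t]$, and Proposition~\ref{prop:isolate} applies.

In the second case, a \emph{block of level $i$} is the set of points with prescribed digits $\eps_i,\dots,\eps_{n-1}$. The blocks form a binary tree whose leaves are singletons. A block of level $i$ has diameter at most $2M^{i-1}$ and distance at least $M^i/2$ from the rest of $T$. It is therefore isolated, with $z$ any of its points and $\ell=2GM^{i-1}$.

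We use the standard greedy partition of a tree. Let $\theta=1/(d+1)$, and initially call all points uncovered. As long as the uncovered mass is at least $\theta$, and for at most $d-1$ steps, choose a minimal block whose uncovered mass is at least $\theta$, and cover it. If it is a singleton, put its point in $D$. Otherwise, append it to the list $B_1,B_2,\dots$. In the latter case the newly covered mass is less than $2\theta$, by minimality applied to the two children.

At the end, the uncovered mass is at most $\max\{\theta,1-(d-1)\theta\}=2\theta$. The points of a cell are either all uncovered or all first covered in the same step, so every cell has mass at most $2\theta$. Finally, $\Pr[U\notin D]>0$ because $|D|<d$. Proposition~\ref{prop:isolate} completes the proof.
\end{proof}

In the second case, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:fourth}
\E[(v\cdot Z)^4]\ge\Big(1-\frac{16d}{G}\Big)^2\,\frac{d+1}{2}\;\E[(v\cdot Z)^2]^2 .
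\end{equation}
A Forster transform makes this moment ratio at most $d$ in every direction. For large $G$, no piece with at least $d$ points improves on that by more than a factor of about two.

We turn to the existence of good pieces. The first threshold is reached by clusters around a basis.

\begin{proposition}\label{prop:basis}
Every distribution $X$ on $\R^d\setminus\{0\}$ has a $(1/d,1/3)$-good piece whose weight is at least a positive constant depending only on $d$.
\end{proposition}

\begin{proof}
Take $V,r,A$ from Fact~\ref{fact:forster}, and let $Z$ be $f_A(X)$ conditioned on $X\in V$. Partition the unit sphere of $V$ into $M=O_d(1)$ sets of diameter at most $(2r)^{-r/2-1}$. Call a set \emph{heavy} if $Z$ lies in it with probability at least $1/(2rM)$. The other sets have total mass at most $1/(2r)$. Hence, for every unit $v\in V$, some point $y$ of a heavy set has $(v\cdot y)^2\ge1/(2r)$.

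Apply this $r$ times, with $v$ orthogonal to the points already chosen. We get points $y_1,\dots,y_r$ in distinct heavy sets $C_1,\dots,C_r$, with $|\det(y_1,\dots,y_r)|\ge(2r)^{-r/2}$. By Cramer's rule and Hadamard's inequality, every $y\in C_i$ has the form $y_i+\sum_j\xi_jy_j$ with $|\xi_j|\le1/(2r)$.

To sample the piece $Y$, pick $i\in[r]$ uniformly and condition $X$ on $X\in V$ and $f_A(X)\in C_i$. This piece has weight at least $1/(2dM)$. Normalize any nonzero $v\in V$ so that $\max_j|v\cdot y_j|=1$. Then $|v\cdot f_A(Y)|$ is always at most $3/2$, and it is at least $1/2$ with probability at least $1/r$. So the rescaling $c(x)=1/\|Ax\|_2$ shows that $Y$ is $(1/r,1/3)$-good.
\end{proof}

The second threshold is reached by clusters around $d+1$ points. The position of one point relative to the other $d$ is described by $d-1$ ratios, each with $O_d(b)$ possible orders of magnitude. A direct pigeonhole argument would give clusters of mass about $b^{-(d-1)}$. The next definition lets us pay for only one ratio.

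\begin{definition}\label{def:chain}
Let $x_0,x_0',\dots,x_d,x_d'\in\R^d$ be in general position. Write $y=\sum_{j\ne i}a^i_j(y)x_j$ for the expansion of $y$ in the basis $(x_j)_{j\ne i}$. The sequence is a \emph{chain} if, for all $0\le i\le d$ and $0\le j<d$ with $i\notin\{j,j+1\}$, the numbers
\[
|a^i_{j+1}(x_i)/a^i_j(x_i)|\qquad\text{and}\qquad |a^i_{j+1}(x'_i)/a^i_j(x'_i)|
\]
are within a factor of $6$ of each other.
\end{definition}

\begin{lemma}\label{lem:ramsey}
For every $d\ge2$ there is an $N$ such that every sequence of $N$ vectors in general position in $\R^d$ has a subsequence that is a chain.
\end{lemma}

The proof is in Appendix~\ref{app:ramsey}.

\begin{proposition}\label{prop:simplex}
For every $d\ge1$ there is $c_d>0$ such that every distribution $X$ on $\Z^d\setminus\{0\}$ of bit complexity $b\ge1$ has a $(2/(d+1),1/(4d))$-good piece of weight $c_d/b$.
\end{proposition}

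\begin{proof}
We use induction on $d$. For $d=1$, rescale all points to $\pm1$. For $d\ge2$, take $N$ from Lemma~\ref{lem:ramsey} and put $\eta=1/(2d\binom Nd)$. Suppose that some hyperplane through the origin has mass at least $\eta$. Condition on it, and delete a coordinate in such a way that the resulting projection is injective on the hyperplane. This preserves the bit complexity, and the induction hypothesis gives a suitable piece of weight $\eta c_{d-1}/b$.

Otherwise, $N$ independent samples are in general position with probability at least $1/2$. By Lemma~\ref{lem:ramsey} and a union bound, $2d+2$ independent samples $x_0,x_0',\dots,x_d,x_d'$ form a chain with probability at least $\pi_d=\frac12\binom{N}{2d+2}^{-1}$.

\paragraph{Finding Heavy Clusters}
Define $\xi>0$ by $e^{d\xi}=1+1/(2d^2)$. Fix $i$, and let $j_1<\dots<j_d$ be the other indices. For a vector $y$ whose coordinates $a^i_j(y)$ are all nonzero, define its \emph{$i$-type} to consist of the signs of these coordinates and the integers
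\[
\left\lfloor \xi^{-1}\ln|a^i_{j_{l+1}}(y)/a^i_{j_l}(y)|\right\rfloor,\qquad l\in[d-1].
\]
Let $C_i$ be the set of support points with the same $i$-type as $x_i$.

Condition on all samples other than $x_i$, and count the types that $x_i$ can have in a chain. Each ratio with $j_{l+1}=j_l+1$ is determined by $x_i'$ up to a factor of $6$. There is at most one other ratio. It is a quotient of two nonzero integer determinants, so its logarithm has absolute value at most $\ln(d!\,2^{db})$. Hence there are at most $K_db$ possible types, for a constant $K_d$.

It follows that the probability of obtaining a chain with $\Pr[X\in C_i]<\beta_0$ is at most $K_db\beta_0$. Take $\beta_0=\pi_d/(2(d+1)K_db)$. By a union bound over $i$, some chain has $\Pr[X\in C_i]\ge\beta_0$ for all $i$. Fix such a chain.

\paragraph{Rescaling the Clusters}
Choose nonzero multiples $z_j$ of $x_j$ with $z_0+\dots+z_d=0$. By the definition of types, each $y\in C_i$ has a nonzero multiple
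\[
\tilde y=-\sum_{j\ne i}e^{\theta_j}z_j,\qquad |\theta_j|\le d\xi .
\]
Consequently,
\begin{equation}\label{eq:close}
|v\cdot\tilde y-v\cdot z_i|\le\frac1{2d}\qquad\text{whenever }\max_j|v\cdot z_j|=1 .
\end{equation}
The sets $C_i$ are disjoint. Indeed, suppose that $y\in C_i\cap C_{i'}$ with $i\ne i'$. Apply~\eqref{eq:close} to a normalized $v$ with $v\cdot z_i=1$ and $v\cdot z_{i'}=0$. It shows that the multiple of $y$ associated with $i$ is strictly longer than the one associated with $i'$. Exchanging $i$ and $i'$ gives a contradiction.

Let $Y$ be the uniform mixture of the $d+1$ distributions $X\mid X\in C_i$. It is a piece of weight $(d+1)\beta_0$. Choose $c(y)>0$ with $c(y)y=\pm\tilde y$, and let $v$ be normalized as in~\eqref{eq:close}. The numbers $v\cdot z_j$ sum to zero, so at least two of them have absolute value at least $1/d$. Thus $|v\cdot c(Y)Y|\ge1/(2d)$ with probability at least $2/(d+1)$, while $|v\cdot c(Y)Y|\le2$ always. So $Y$ is $(2/(d+1),1/(4d))$-good.
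\end{proof}

We can now assemble the trichotomy.

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
With $G$ as in the statement, the last term of~\eqref{eq:alpha} is at most $\tau/2$.

Let $X$ be uniform on $\{x(t):t\in T\}$, where $T$ is the first set of Proposition~\ref{prop:examples} and $n=1+\lfloor b/(2d\log G)\rfloor$. It has bit complexity $b$. A piece of weight $\beta$ gives each point probability at most $1/(\beta n)$. If the piece is $(1/d+\tau,\gamma)$-good, then~\eqref{eq:alpha} yields $\tau\le1/(\beta n)+\tau/2$. Hence $\beta\le2/(\tau n)$, which gives the first bound in~\eqref{eq:explicit}.

Now use the second set, with $n=\lfloor b/(3d\log G)\rfloor$. Since $M\le G^3$, the bit complexity is again at most $b$. By~\eqref{eq:alpha}, a $(2/(d+1)+\tau,\gamma)$-good piece has fewer than $d$ points. Its weight is therefore at most $d\,2^{-n}$, which gives the second bound.

These bounds and $\beta_d\le1$ are the upper bounds in the three regimes. Propositions~\ref{prop:basis} and~\ref{prop:simplex} give the lower bounds in the first two. For the third, a single point is $(1,1)$-good, and some point has mass at least $(2^{b+1}+1)^{-d}$.
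\end{proof}

\section{A Limit for Arbitrary Embeddings: Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

The building block is the following form of the theorem of~\cite{HHL22}. Appendix~\ref{app:gadget} gives a proof, by their Fourier-analytic approach.

\begin{lemma}[\cite{HHL22}]\label{lem:gadget}
For every $\delta\in(0,1/2)$ there is a distribution $\nu$ on pairs $(y,z)\in\Z^3\times\Z^3$, of bit complexity $O(\log(1/\delta))$ and with $y\cdot z\ne0$, such that
\[
\left|\E_{\nu}\left[\sgn(y\cdot z)\,(\phi(y)\cdot\psi(z))\right]\right|\le\delta
\]
for all maps $\phi,\psi$ into the unit ball of a Euclidean space.
\end{lemma}

Under $\nu$, the point $y$ is strongly correlated with the weight vector $z$. We need a bound for a point and a weight vector that are independent.

\paragraph{Construction}
We may assume $d\ge100k^2$, since otherwise there is nothing to prove. Let $q=\lfloor(d-1)/(48k)\rfloor$, so that $q\ge2$ and $q\ge d/(100k)$. Take $\nu$ from Lemma~\ref{lem:gadget} with $\delta=4^{-k}$, and let $\nu_1,\nu_2$ be its marginals. We use one special coordinate and $16kq$ \emph{slots} of three coordinates each, indexed by $[k]\times[16]\times[q]$. Any remaining coordinates are zero.

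To generate a point $x$, draw independent triples $\xi_j=(l_j,i_j,y_j)$ for $j\in[k]$. Here $l_j\in[16]$ and $i_j\in[q]$ are uniform, $y_j\sim\nu_1$, and the three are independent. Put $1$ in the special coordinate, $y_j$ in slot $(j,l_j,i_j)$, and zero elsewhere. This is the hard distribution $X$, and it has bit complexity $O(k)$. Since $y_j\neq0$, the point $x$ determines all the $\xi_j$.

To generate a weight vector $w$, draw lists $\omega_j=(i_{j,l},z_{j,l})_{l\in[16]}$ for $j\in[k]$. Here $i_{j,l}\in[q]$ is uniform, $z_{j,l}\sim\nu_2$, and all entries are independent. Put $1$ in the special coordinate, $W^jz_{j,l}$ in slot $(j,l,i_{j,l})$, and zero elsewhere. The integer $W$ is $2$ plus the largest value of $|y\cdot z|$ over $y$ and $z$ in the supports of $\nu_1$ and $\nu_2$.

Say that block $j$ has a \emph{collision} if $i_j=i_{j,l_j}$. If $J$ is the set of blocks with a collision, then
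\begin{equation}\label{eq:inner}
w\cdot x=1+\sum_{j\in J}W^j\,(y_j\cdot z_{j,l_j}).
\end{equation}
This is $1$ modulo $W$, so it is never zero.

\paragraph{Two Couplings}
Consider one block, with $\xi=(l,i,y)$ and $\omega=(i_l,z_l)_{l\in[16]}$. We define two joint distributions.
\begin{itemize}[leftmargin=*]
\item Under $P_0$, draw $\xi$ and $\omega$ independently and condition on $i\ne i_l$.
\item Under $P_1$, draw $\omega$ and $l$ independently, set $i=i_l$, and draw $y$ from $\nu$ conditioned on $z=z_l$.
\end{itemize}
Both have the original marginals on $\xi$ and on $\omega$. For $s\in\{0,1\}$, let $T_s$ be the operator between the corresponding $L^2$ spaces given by $(T_sg)(\omega)=\E_{P_s}[g(\xi)\mid\omega]$.

\begin{proposition}\label{prop:norm}
The operator $T_0-T_1$ has norm at most $1/2$.
\end{proposition}

\begin{proof}
Under both couplings, $l$ is uniform and independent of $\omega$. Given $l$ and $\omega$, the law of $(i,y)$ depends only on $(i_l,z_l)$. So $T_sg=\frac1{16}\sum_lg_{s,l}$, where $g_{s,l}=\E_{P_s}[g\mid l,i_l,z_l]$ is regarded as a function of $(i_l,z_l)$. This function has mean $\E[g\mid l]$ and second moment at most $\E[g^2\mid l]$, for either value of $s$. The sixteen differences $g_{0,l}-g_{1,l}$ are thus independent and have mean zero. Therefore
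\[
\E[((T_0-T_1)g)^2]=\frac1{256}\sum_l\E[(g_{0,l}-g_{1,l})^2]\le\frac4{256}\sum_l\E[g^2\mid l]=\frac14\,\E[g^2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\phi$ be an $(\alpha,\gamma)$-embedding of a piece $Y$ of weight $\beta$. Extend it by zero to the rest of the support of $X$. For each $w$, let $u_w$ be the vector given by Definition~\ref{def:emb}, and put $F(x,w)=u_w\cdot\phi(x)$. Then $|F(x,w)|=\sgn(w\cdot x)F(x,w)$ for every $w$ and every $x$ in the support of $X$.

For $J\subseteq[k]$, let $P_J$ couple the blocks independently, using $P_1$ in the blocks of $J$ and $P_0$ in the others. Under $P_J$ the set of collisions is exactly $J$. Regard the $m$-th coordinates $\phi_m$ and $u_m$ of $\phi(x)$ and $u_w$ as functions of $(\xi_j)_j$ and $(\omega_j)_j$, respectively. By Proposition~\ref{prop:norm} and Cauchy--Schwarz,
\begin{equation}\label{eq:incl}
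\sum_{J\subseteq[k]}(-1)^{|J|}\,\E_{P_J}[F]=\sum_m\E\left[u_m\,(T_0-T_1)^{\otimes k}\phi_m\right]\le2^{-k}\sum_m\E[u_m^2]^{1/2}\,\E[\phi_m^2]^{1/2}\le2^{-k}.
\end{equation}

Suppose that $J\ne\emptyset$, and let $j=\max J$. Under $P_J$, the $j$-th term of~\eqref{eq:inner} has absolute value at least $W^j$. The other terms together have absolute value at most $1+(W-2)(W+\dots+W^{j-1})<W^j$. So $\sgn(w\cdot x)=\sgn(y_j\cdot z_{j,l_j})$. Conditioned on all the other variables, the pair $(y_j,z_{j,l_j})$ has law $\nu$. Moreover, $\phi(x)$ is then a function of $y_j$ alone, and $u_w$ is a function of $z_{j,l_j}$ alone. Lemma~\ref{lem:gadget} gives
\[
\E_{P_J}[|F|]=\E_{P_J}[\sgn(y_j\cdot z_{j,l_j})\,F]\le4^{-k}.
\]
Under $P_\emptyset$ we have $w\cdot x=1$, so $F\ge0$. It now follows from~\eqref{eq:incl} that
\[
\E_{P_\emptyset}[|F|]\le2^{-k}+2^k\cdot4^{-k}=2^{1-k}.
\]

Finally, draw $w$ independently of $Y$. For every value of $Y$, some collision occurs with probability at most $k/q$. For independent $X$ and $w$, the law of $(X,w)$ given no collision is $P_\emptyset$, and $Y$ has density at most $1/\beta$ with respect to $X$. By Markov's inequality,
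\[
\alpha\le\Pr[\,|F(Y,w)|\ge\gamma\,]\le\frac kq+\frac{2^{1-k}}{\beta\gamma}\le\frac{100k^2+2}{d}\le\frac{102k^2}{d}.\qedhere
\]
\end{proof}

\section{Beyond the Forster Transform: Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

Let $S$ be the support of $X$, let $\mu(R)=\Pr[X\in R]$, and let $\mathcal H$ be the finite set of restrictions of halfspaces to $S$. Let $\mathcal K$ be the set of \emph{nonnegative} matrices of the form
\[
F(x,h)=h(x)\,(u_h\cdot\phi(x)),\qquad x\in S,\ h\in\mathcal H,
\]
where all the vectors have norm at most one. This set is convex: a convex combination is realized by concatenating the vectors, scaled by the square roots of the coefficients. It is compact, since dimension $|S|+|\mathcal H|$ always suffices.

Put $p=24d$. We want an $F\in\mathcal K$ whose average over any set $R$, for any $h$, is at least $\mu(R)^p/(3d)$. The main step is the dual statement.

\begin{proposition}\label{prop:dual}
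For every distribution $\pi$ on pairs $(h,R)$ with $h\in\mathcal H$ and $\emptyset\ne R\subseteq S$, there is $F\in\mathcal K$ such that
\[
\sum_{h,R}\frac{\pi(h,R)}{\mu(R)^{p+1}}\;\E[F(X,h)\one_R(X)]\ge\frac1{3d}.
\]
\end{proposition}

\begin{proof}
Write $\lambda_{h,R}=\pi(h,R)/\mu(R)^{p+1}$. For $a:S\to[0,1]$, define
\[
\Phi_R(a)=\frac{\E[a(X)\one_R(X)]^{p+1}}{\E[a(X)]^p},\qquad \Phi(a)=\sum_{h,R}\lambda_{h,R}\,\Phi_R(a),
\]
with $\Phi_R(0)=0$. The function $(s,t)\mapsto s^{p+1}/t^p$ is convex, and $\Phi_R(a)\le\E[a(X)\one_R(X)]$. So each $\Phi_R$ is convex, continuous and homogeneous of degree one. Let $a$ maximize $\Phi$. Then $\Phi(a)\ge\Phi(1)=1$.

Let $Y$ be $X$ reweighted in proportion to $a$. Take the unit vectors $\phi(x)$ and $u_h$ of~\eqref{eq:forster-emb} for $Y$. They define a matrix $F\in\mathcal K$ with $\E[F(Y,h)^2]\ge1/d$ for every $h$. We show that this $F$ works.

\paragraph{Gaussian Rounding}
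Let $g$ be a standard Gaussian vector, and put
\[
a_g(x)=a(x)\,\frac{1+\cos(g\cdot\phi(x))}2,\qquad s_g(h)=\frac{1-\cos(g\cdot u_h)}2 .
\]
Both take values in $[0,1]$. Unit vectors $y,z$ satisfy $\E[\cos(g\cdot y)]=e^{-1/2}$ and $\E[\cos(g\cdot y)\cos(g\cdot z)]=e^{-1}\cosh(y\cdot z)$. Hence
\[
\E_g[s_g(h)a_g(x)]=K\,a(x)\,(1-\kappa_h(x)),\quad\text{where }\ K=\frac{e-1}{4e}>\frac17,\quad \kappa_h(x)=\frac{\cosh F(x,h)-1}{e-1}.
\]
Since $0\le F\le1$, we have $F(x,h)^2/4\le\kappa_h(x)\le F(x,h)/3$. In particular, $\E[\kappa_h(Y)]\ge1/(4d)$.

We now use, in turn, the maximality of $a$, homogeneity, and Jensen's inequality:
\[
\Phi(a)\ge\E_g[\Phi(a_g)]\ge\sum_{h,R}\lambda_{h,R}\,\E_g[\Phi_R(s_g(h)a_g)]\ge K\sum_{h,R}\lambda_{h,R}\,\Phi_R\big(a(1-\kappa_h)\big).
\]
Let $\sigma$ be the probability distribution $\sigma(h,R)=\lambda_{h,R}\Phi_R(a)/\Phi(a)$. Every pair in its support has $\Pr[Y\in R]>0$, so we may define $\bar\kappa=\E_{(h,R)\sim\sigma}\E[\kappa_h(Y)\mid Y\in R]$. Dividing by $\Phi(a)$ and using Jensen's inequality again, we obtain
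\begin{equation}\label{eq:extremal}
1\ge K\;\E_{(h,R)\sim\sigma}\left[\frac{(1-\E[\kappa_h(Y)\mid Y\in R])^{p+1}}{(1-\E[\kappa_h(Y)])^p}\right]\ge\frac17\cdot\frac{(1-\bar\kappa)^{p+1}}{(1-1/(4d))^p}.
\end{equation}

\paragraph{Bounding the Margin}
If $\bar\kappa\le1/(8d)$, the right side of~\eqref{eq:extremal} is at least $\frac17\cdot\frac78\,(1+1/(8d))^{24d}>1$, which is impossible. So $\bar\kappa>1/(8d)$. Since $F\ge0$ and $a\le1$, every pair in the support of $\sigma$ satisfies
\[
\E[F(X,h)\one_R(X)]\ge\E[a(X)\one_R(X)]\;\E[F(Y,h)\mid Y\in R]\ge3\,\Phi_R(a)\,\E[\kappa_h(Y)\mid Y\in R].
\]
Summing with the weights $\lambda_{h,R}$ gives at least $3\,\Phi(a)\,\bar\kappa>3/(8d)>1/(3d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Proposition~\ref{prop:dual} and the minimax theorem, a single $F\in\mathcal K$ satisfies $\E[F(X,h)\one_R(X)]\ge\mu(R)^{p+1}/(3d)$ for all $h$ and $R$. Let $\phi$ and $u_h$ realize $F$. Given $h$ and $\gamma$, take $R=\{x\in S:F(x,h)<\gamma\}$. Then $\gamma\mu(R)\ge\mu(R)^{p+1}/(3d)$, so $\mu(R)\le(3d\gamma)^{1/p}$, as required.
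\end{proof}

\appendix
\section*{APPENDIX}

\section{Omitted Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

Consider a subsequence $y_1,\dots,y_{d+2}$ and indices $s\ge1$ and $s+2\le u\le d+1$. Let $[y,z]$ be the determinant of $y$, $z$ and the $d-2$ terms outside positions $s,s+1,u,u+1$. This is an alternating bilinear form of rank two. Define
\[
\chi_{s,u}=\left|\frac{[y_s,y_u]\,[y_{s+1},y_{u+1}]}{[y_s,y_{u+1}]\,[y_{s+1},y_u]}\right| .
\]
Color the subsequence by recording, for each $(s,u)$, whether $\chi_{s,u}$ is below $1/6$, in $[1/6,6]$, or above $6$. By Ramsey's theorem, for large $N$ there is a subsequence of length $2d+2$ all of whose subsequences of length $d+2$ have the same color.

We claim that this color has $\chi_{s,u}\in[1/6,6]$ for all $(s,u)$. Suppose that it has $\chi_{s,u}>6$. Take the first $d+4\le2d+2$ terms. Let $p_1,p_2,p_3$ be those in positions $s,s+1,s+2$, and let $q_1,q_2,q_3$ be those in positions $u+1,u+2,u+3$. Define $[\cdot,\cdot]$ using the other $d-2$ terms, and let $m_{ij}=[p_i,q_j]$. Deleting one $p$ and one $q$ leaves the remaining $p$'s in positions $s,s+1$ and the remaining $q$'s in positions $u,u+1$. Thus
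\[
|m_{ij}m_{i'j'}|>6\,|m_{ij'}m_{i'j}|\qquad\text{for all } i<i',\ j<j'.
\]
So undoing an inversion multiplies the absolute value of a term of $\det(m_{ij})$ by more than $6$. The diagonal term therefore exceeds each of the other five by a factor of more than $6$, and the determinant is nonzero. But the matrix has rank at most two, a contradiction. The case $\chi_{s,u}<1/6$ is the same after reversing the columns.

Name the monochromatic subsequence $x_0,x_0',\dots,x_d,x_d'$, and let $i\notin\{j,j+1\}$. In the subsequence formed by $x_0,\dots,x_d$ and $x_i'$, each of the pairs $x_i,x_i'$ and $x_j,x_{j+1}$ is adjacent. The form defined by the other $d-2$ terms satisfies
\[
\left|[y,x_j]/[y,x_{j+1}]\right|=\left|a^i_{j+1}(y)/a^i_j(y)\right|\qquad\text{for } y\in\{x_i,x_i'\}.
\]
Hence the quotient of the two numbers in Definition~\ref{def:chain} is some $\chi_{s,u}$ or its inverse, and the sequence is a chain. \qed

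\section{Omitted Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

Let $m\ge4$ be a perfect square, $L=m^{3/2}$ and $Q=m^3$. Draw $a,s\in[m]$, $c\in\{0,\dots,Q-1\}$ and $n\in\{\pm1,\dots,\pm L\}$ uniformly and independently. Let $t\in\{0,\dots,Q-1\}$ be the residue of $as+c+n$ modulo $Q$, and put
\[
y=(t,s,1),\qquad z=(1,-a,-c).
\]
Then $y\cdot z\equiv n\pmod Q$, so $y\cdot z\ne0$. Moreover, $y\cdot z=n$ except with probability at most $(m^2+L)/Q\le2/m$. We may therefore replace $\sgn(y\cdot z)$ by $\sgn(n)$ at a cost of $4/m$.

First let $\phi(t,s)$ and $\psi(c,a)$ be real-valued, with norms taken under the uniform measure. Expand them in Fourier series in $t$ and $c$, with frequencies $\theta\in Q^{-1}\Z\cap(-1/2,1/2]$. Averaging over $c$ gives
\[
\E[\sgn(n)\,\phi\,\psi]=\sum_\theta g(\theta)\;\E_{a,s}\Big[e^{2\pi i\theta as}\,\hat\phi_\theta(s)\,\overline{\hat\psi_\theta(a)}\Big],\qquad g(\theta)=\frac iL\sum_{n=1}^L\sin(2\pi\theta n).
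\]
Let $\rho(\theta)\le1$ be $1/m$ times the spectral norm of the matrix $(e^{2\pi i\theta as})_{a,s\in[m]}$. By Cauchy--Schwarz and Parseval, the sum has absolute value at most $\max_\theta\big(|g(\theta)|\rho(\theta)\big)\,\|\phi\|_{L^2}\|\psi\|_{L^2}$.

We have $g(0)=0$. For $\theta\ne0$, we have $|g(\theta)|\le\min\{1,\,2\pi L|\theta|,\,1/(2L|\theta|)\}$, where the last bound comes from summing a geometric series. If $|\theta|>1/(2m)$, this gives $|g(\theta)|\le m^{-1/2}$.

If $0<|\theta|\le1/(2m)$, distinct rows $a,a'$ of the matrix have inner product at most $1/(2|\theta||a-a'|)$ in absolute value. The absolute row sums of the Gram matrix are then at most $m+(1+\ln m)/|\theta|\le(2+\ln m)/|\theta|$. Hence
\[
|g(\theta)|^2\rho(\theta)^2\le|g(\theta)|\,\rho(\theta)^2\le2\pi L|\theta|\cdot\frac{2+\ln m}{m^2|\theta|}=\frac{2\pi(2+\ln m)}{\sqrt m}.
\]

For maps into a unit ball, sum this estimate over the coordinates and apply Cauchy--Schwarz. The expectation in the lemma is $O(m^{-1/4}\sqrt{\log m})$, which is at most $\delta$ for a suitable $m=O(\delta^{-5})$. All coordinates are at most $m^3$ in absolute value, so the bit complexity is $O(\log(1/\delta))$. \qed

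\end{document}
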